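\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Span Preconditioning: Polynomial-Time Exact Recovery on Random Supports of Size $ne^{-O(\sqrt{\log n\log\log n})}$ for Every Full-Spark Matrix at a Fixed Sampling Rate}
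\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ghost imaging the optics fix the sampling matrix, and only post-processing can improve it. We show that, for objects with a random support, post-processing removes the need for any coherence or conditioning assumption. Let the sampling matrix be any rational $m\times n$ matrix in which every $m$ columns are linearly independent, with $m/n$ fixed and $n$ large. We give a preconditioner and a polynomial-time algorithm which, for all but a fraction $n^{-2}$ of the supports of size
$K\le n\exp(-C\sqrt{\ln n\,\ln\ln n})$,
recover every rational signal on that support exactly from noiseless samples. The signs and amplitudes may be chosen adversarially. The guarantee extends to $m=n^{1-\alpha}$ for small $\alpha$, with $K\le n^{1-O(\sqrt\alpha)}$, and to all sufficiently spread support distributions. It also holds when only most $m\times m$ submatrices are invertible, provided that any $\sqrt{\ln n}$ columns are independent. The results are asymptotic and the constants are large.
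\end{abstract}

\begin{IEEEkeywords}
Ghost imaging, compressive sensing, preconditioning, spark, random support, real error-correcting codes.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Ghost Imaging with a Given Sampling Matrix}

Ghost imaging via sparsity constraint (GISC) seeks a $K$-sparse object $\bx\in\mathbb R^n$ from bucket measurements
\begin{equation}
\by_0=\bPsi\bx,\qquad \bPsi\in\mathbb R^{m\times n}.
\end{equation}
The rows of $\bPsi$ are light patterns, which the experimenter controls only in part. The matrix has \emph{full spark} if any $m$ of its columns are linearly independent. This holds almost surely whenever the patterns have a joint density, and it makes the sparse solution unique for $K\le m/2$.

The usual guarantees for efficient recovery ask for much more, such as small mutual coherence or restricted isometry. Over a finite field, the analogous task for an arbitrary matrix is syndrome decoding, which is believed to be hard even for errors in random positions. We ask how much is needed over the reals, beyond uniqueness.

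\subsection{Preconditioning}

A preconditioner replaces $(\bPsi,\by_0)$ by $(\bP\bPsi,\bP\by_0)$. Numerical designs of $\bP$ that aim at small coherence appear in \cite{Elad,Tsi}. Tong, Wang and Han \cite{TWH} proposed pseudo-inverse preconditioning (PIP) followed by multiple orthogonal least squares. Their guarantee covers all $K$-sparse signals when $m\gtrsim K^2\log n$. It assumes a Gaussian $\bPsi$, which is incoherent to begin with. Their motivating problem, a matrix that is physically determined and possibly poor, is the subject of this paper.

PIP whitens the individual columns of $\bPsi$. We instead whiten the \emph{span of a random set of columns}. We compute $\bP$ so that
\begin{equation}\label{eq:flat}
\Ex\,\cP_R\preceq\tfrac12\bI ,
\end{equation}
where $\cP_R$ projects onto the span of $\lfloor m/8\rfloor$ uniformly chosen columns of $\bP\bPsi$. The coherence may stay close to one. What \eqref{eq:flat} provides is locality: each small group of nearly dependent columns interacts with few others, however severe the cancellation inside the group.

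\subsection{Reconstruction Methods on Random Supports}

Basis pursuit (BP) succeeds on most supports of nearly linear size if the matrix is incoherent, its spectral norm is small and the signs are random \cite{Tropp,CP,BMW}. For randomly subsampled unitary matrices with flat entries, linear sparsity with arbitrary signs was recently obtained in \cite{Chen}.

The closest work on arbitrary matrices is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS}. They showed that a random support makes noisy sparse regression tractable for every design. Their estimator reaches prediction error $\epsilon$ from about $K^4/\epsilon^2$ samples, up to logarithmic factors, and its guarantee does not identify the signal. In the dual setting, Diakonikolas, Park and Tzamos \cite{DPT} recover a linear function of $d$ variables exactly when a random constant fraction of $\tilde O(d^3)$ labels is corrupted. In our terms, this is a sampling rate tending to one. At a fixed sampling rate, the best exact polynomial-time guarantee that we know for all full-spark matrices is $K=O(\log n)$, obtained by guessing a superset of the support \cite{Prange}.

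Our main result (Theorem~\ref{thm:main}) gives exact recovery from noiseless rational data on random supports of size
\begin{equation}\label{eq:K}
K\le n\exp\Big(-C\sqrt{\ln n\cdot\ln\tfrac{n\ln n}{m}}\Big),
\end{equation}
provided that $n$ is large and $m\ge n^{1-\alpha_0}$. Here $C$ and $\alpha_0$ are absolute constants. The result has three features.

\begin{enumerate}[i)]
\item \textbf{Matrix.} The assumptions concern linear independence only, and they are weaker than full spark. The condition number affects the running time, through the bit length of the input, but not the sparsity.
\item \textbf{Signal.} The amplitudes may be chosen after the support and the preconditioner are known. The support may follow any sufficiently spread distribution, which the algorithm need not know.
\item \textbf{Sparsity.} At a fixed sampling rate, \eqref{eq:K} is within a factor $\exp(O(\sqrt{\ln n\ln\ln n}))$ of the number of samples. The running time is one fixed polynomial.
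\end{enumerate}

Several ingredients come from earlier work. Condition \eqref{eq:flat} is a one-sided subspace version of radial isotropic position \cite{Forster,BCCT}, and we reach it by rank-one rescalings in the manner of \cite{DV}. Testing many disjoint groups with one random subset follows \cite{KT}, and our counting argument uses spread families as in \cite{ALWZ}. The null space estimate uses Maurey's empirical method, as in \cite{RV}. The alternation of estimation and pruning recalls \cite{NT}.

\subsection{Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} presents the algorithm and its guarantees. Section~\ref{sec:dis} discusses them, and Section~\ref{sec:con} concludes. The main proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Definitions}

Write $[n]=\{1,\dots,n\}$, $\bPhi=\bP\bPsi$ and $\by=\bP\by_0$. The columns of $\bPsi$ and $\bPhi$ are $\psi_j$ and $\phi_j$. For $A\subseteq[n]$, let $V_A$ be the span of $\{\phi_j\}_{j\in A}$ and $\cP_A$ the orthogonal projector onto it. The vector $\bx_A$ equals $\bx$ on $A$ and zero elsewhere. Unmarked norms are Euclidean or spectral. Note that $\|\cP_A\cP_B\|_F^2=\operatorname{tr}(\cP_A\cP_B)$ does not decrease when $A$ or $B$ grows.

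\begin{definition}
A matrix $\bPsi\in\mathbb Z^{m\times n}$ is \emph{nondegenerate} if at least $15/16$ of its $m\times m$ submatrices are invertible and every set of at most $\sqrt{\ln n}$ columns is linearly independent.
\end{definition}

\begin{definition}
A random set $T\subseteq[n]$ is \emph{$p$-spread} if $\Pr(J\subseteq T)\le p^{|J|}$ for every $J\subseteq[n]$. It is \emph{$p$-random} if it contains each index independently with probability $p$.
\end{definition}

A uniformly chosen $K$-subset is $(K/n)$-spread. So is a set that takes one uniform point, independently, from each of $K$ disjoint cells of size $n/K$.

Throughout, $n$ exceeds an absolute constant, $n^{1-\alpha_0}\le m\le n$ with $\alpha_0=10^{-5}$, and $\bPsi$ is nondegenerate. We set
\begin{align*}
&L=\ln n,\quad \Lambda=\ln(nL/m),\quad c=\big\lceil\sqrt{L/\Lambda}\big\rceil,\quad b=2c,\\
&r=\lfloor m/8\rfloor,\quad \theta=\frac{r}{4n},\quad \rho=L^{-7},\\
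&\kappa=\frac{24b^2}{\theta\rho^2},\quad \Delta=\kappa^{2b}.
\end{align*}
Then $b\le\sqrt L$ and $\Lambda\le\ln\kappa\le16\Lambda$. Since $\sqrt{L/\Lambda}\le c\le2\sqrt{L/\Lambda}$, it follows that
\begin{equation}\label{eq:Delta}
L^{56}\le\Delta\le e^{128\sqrt{L\Lambda}}\le n,\qquad n^4\le\Delta^c\le n^{256}.
\end{equation}

\subsection{Lemmas}

\begin{lemma}\label{lem:spread}
Let $T$ be $p$-spread. For $I\subseteq[n]$, an integer $k\ge1$ and numbers $a_i\in[0,1]$,
\[
\Pr(|T\cap I|\ge k)\le\tbinom{|I|}{k}p^k,\qquad
\Ex\,e^{\sum_{i\in T}a_i}\le e^{2p\sum_ia_i}.
\]
\end{lemma}
\begin{IEEEproof}
The first claim is a union bound. For the second, use $e^{a}\le1+2a$ and expand $\prod_i(1+2a_i1_{\{i\in T\}})$.
\end{IEEEproof}

\begin{lemma}[Bernstein and matrix Hoeffding inequalities \cite{BLM,TroppTail}]\label{lem:conc}
The average of $N$ independent copies of $X$, where $|X|\le M$ and $\Ex X^2\le s^2$, is within $O(s\sqrt{t/N}+Mt/N)$ of $\Ex X$ with probability at least $1-2e^{-t}$. The average of $N$ independent copies of a random $m\times m$ orthogonal projector is within $1/16$ of its mean in spectral norm with probability at least $1-2me^{-N/2048}$.
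\end{lemma}

\begin{lemma}\label{lem:orth}
Let $A_1,\dots,A_k$, with $k\le b$, satisfy $\|\cP_{A_i}\cP_{A_j}\|\le\rho$ for $i\ne j$. Let $J=\bigcup_iA_i$. For $\bu_i\in V_{A_i}$ and $\bw\in\mathbb R^m$,
\begin{align*}
\textstyle\sum_i\|\bu_i\|&\le\sqrt{2b}\,\big\|\textstyle\sum_i\bu_i\big\|,\\
\|\cP_J\bw\|&\le\sqrt{2b}\,\max_i\|\cP_{A_i}\bw\|.
\end{align*}
\end{lemma}
\begin{IEEEproof}
We have $\|\sum\bu_i\|^2\ge(1-b\rho)\sum\|\bu_i\|^2$ and $b\rho\le1/2$. The Cauchy--Schwarz inequality gives the first claim. The second follows by decomposing a unit vector of $V_J$.
\end{IEEEproof}

\section{The Recovery Algorithm}\label{sec:alg}

Algorithm~\ref{alg} has a preconditioning part, which sees only $\bPsi$, and a reconstruction part, which halves an error bound in each iteration.

\begin{algorithm}[t]
\caption{Span-Preconditioned Recovery}\label{alg}
\begin{algorithmic}[1]
\Require integer $\bPsi$ and $\by_0$. The numbers $W,E_0,E_{\min}$ are specified in Appendix~\ref{app:main}.
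\State Compute $\bP$, $\bPhi=\bP\bPsi$, $\by=\bP\by_0$ and the blocks $\cB$.
\State $S\gets\emptyset$, $\hat\bx\gets\mathbf 0$, $E\gets E_0$.
\While{$E\ge E_{\min}$}
\State \textbf{Estimate} a field $\mu$ by solving \eqref{eq:socp}.
\State \textbf{Select} regions greedily from the scores $f_A(\mu)$.
\State \textbf{Fit} each region by \eqref{eq:ls}, giving $(S^+,\bx^+)$.
\State $S\gets S^+$, $\hat\bx\gets\bx^+$ (rounded), $E\gets E/2$.
\EndWhile
\State \Return the solution of $\bPsi\bx=\by_0$ supported on $\{j:|\hat x_j|>1/(2W)\}$.
\end{algorithmic}
\end{algorithm}

\subsection{The Span Preconditioner}

Start from $\bP=\bI$. While $\Ex\cP_R$ is large along some unit vector $\bu$, replace $\bP$ by $(\bI-\frac12\bu\bu^T)\bP$.

\begin{theorem}\label{thm:pre}
With probability at least $1-2^{-n}$, a polynomial-time implementation of this procedure returns an invertible rational $\bP$ satisfying \eqref{eq:flat}, after at most $9m\ln\max_j\|\psi_j\|^2$ updates.
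\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:pre}.
\end{IEEEproof}

From now on, $\bP$ is fixed and satisfies \eqref{eq:flat}.

\begin{definition}
Sets $A,B\subseteq[n]$ are \emph{adjacent}, written $A\sim B$, if $\|\cP_A\cP_B\|_F>\rho$. The family $\cB$ of \emph{blocks} is the smallest family that contains all singletons and contains $A\cup B$ whenever $A,B\in\cB$ are disjoint and adjacent with $|A|+|B|\le b$.
\end{definition}

Intersecting blocks are adjacent. Let $d$ be the distance in the adjacency graph on $\cB$. An index $i$ is identified with the block $\{i\}$. The distance to a collection of indices or blocks is the minimum over its members.

\begin{proposition}\label{prop:blocks}
There are at most $n^2$ blocks, and for every block $A$,
\begin{equation}\label{eq:row}
\sum_{B\in\cB}\|\cP_A\cP_B\|_F^2\le\rho^2\Delta .
\end{equation}
Hence at most $\Delta^t$ blocks lie within distance $t$ of $A$, and $\cB$ can be listed in polynomial time.
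\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:blocks}.
\end{IEEEproof}

\subsection{A Local Null Space Property}

A \emph{field} is a family $\nu=(\nu_B)_{B\in\cB}$ with $\nu_B\in V_B$. Its mass is $|\nu|=\sum_B\|\nu_B\|$, and it is \emph{null} if $\sum_B\nu_B=\mathbf0$. Define the seminorms
\begin{equation}
f_A(\nu)=\Big\|\cP_A\sum_{B\sim A}\nu_B\Big\|,\qquad
F_i(\nu)=\max_{d(i,A)\le16}f_A(\nu).
\end{equation}
A set of indices is \emph{linked} if it is connected when all pairs at distance at most $18$ are joined.

\begin{definition}
A set $T\subseteq[n]$ is \emph{good} if both of the following hold.
\begin{enumerate}[(G1)]
\item For every linked set $X$ with $|X|\le c$, at most $c$ points of $T$ lie within distance $18$ of $X$.
\item Every null field satisfies $\sum_{i\in T}F_i(\nu)\le L^{-2}|\nu|$.
\end{enumerate}
\end{definition}

The ordinary null space property can fail here, because a null vector may be concentrated on a few nearly dependent columns. Condition (G2) says that, near $T$, almost all such cancellation is local.

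\begin{theorem}\label{thm:good}
A $p$-spread set with $p\le\Delta^{-60}$ is good with probability at least $1-n^{-2}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:good}.
\end{IEEEproof}

\subsection{The Reconstruction Step}

Call $S\subseteq[n]$ \emph{thin} if at most $c$ of its points lie within distance $2$ of any given block. A good set is thin, by (G1) applied to one index of the block. A \emph{splitting} of a set is a partition of it into pairwise nonadjacent blocks.

Let $U$ be a union of two thin sets, or a set of size at most $b$. Two disjoint adjacent blocks $A,B\subseteq U$ have $|A|+|B|\le b$, since all their points lie within distance $2$ of $A$. So any partition of $U$ into blocks can be turned into a splitting by merging adjacent parts.

Let $\bx$ be supported on a good set $T$ and let $\hat\bx$ be supported on a thin set $S$. We measure the error by
\begin{equation}
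\cE(S,\hat\bx)=\max_{\mathcal C}\sum_{C\in\mathcal C}\|\bPhi(\bx-\hat\bx)_C\|,
\end{equation}
where $\mathcal C$ ranges over the splittings of $S\cup T$. Given a bound $E$ on this error, one iteration has three stages.

\emph{Estimate.} Take a splitting of $S$. Let $\hat\mu_B=\bPhi\hat\bx_B$ on its blocks and $\hat\mu_B=\mathbf0$ elsewhere. For nonnegative numbers $g=(g_A)_{A\in\cB}$, let
\[
\cN(g)=\min\Big\{\sum_{i=1}^nt_i:\ t\ge0,\ \sum_{i:\,d(i,A)\le2}t_i\ge g_A\ \ \forall A\Big\}.
\]
Compute a feasible field $\mu$ whose value is within $\rho E$ of the optimum of the second-order cone program
\begin{equation}\label{eq:socp}
\min_\mu\ \cN(f(\mu))\quad\text{s.t.}\quad\sum_B\mu_B=\by,\ \ |\mu-\hat\mu|\le2E .
\end{equation}

\emph{Select.} A family of blocks is \emph{coverable} if all its members lie within distance $2$ of some set of at most $c$ indices. The \emph{regions} of a family are its connected components when blocks at distance at most $14$ are joined. Scan $\cB$ in decreasing order of $f_A(\mu)$. Accept a block if, after it is added, all regions of the accepted family are coverable.

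\emph{Fit.} For each final region $\Omega$, let $U_\Omega$ be the union of its blocks and let $N_\Omega=\{B:d(B,\Omega)\le2\}$. Compute by exhaustive search
\begin{equation}\label{eq:ls}
\bx^\Omega\in\mathop{\arg\min}_{\operatorname{supp}\bu\subseteq U_\Omega,\ \|\bu\|_0\le c}\Big\|\sum_{B\in N_\Omega}\mu_B-\bPhi\bu\Big\|.
\end{equation}
Set $\bx^+=\sum_\Omega\bx^\Omega$ and $S^+=\operatorname{supp}\bx^+$.

\begin{theorem}\label{thm:step}
Let $T$ be good and let $\bx\in\mathbb R^n$ be supported on $T$. Let $\by=\bPhi(\bx+\bz)$ and $\eta=\sum_j|z_j|\|\phi_j\|$. If $S$ is thin and $E\ge\cE(S,\hat\bx)+\eta$, then $S^+$ is thin and
\[
\cE(S^+,\bx^+)\le E/4+L^2\eta .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

\subsection{Exact Recovery}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $n^{1-\alpha_0}\le m\le n$, and let $\bPsi\in\mathbb Z^{m\times n}$ be nondegenerate. Suppose that the preconditioning part succeeds, which has probability at least $1-2^{-n}$. Let $T$ be independent of $\bP$ and $p$-spread, with
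\[
p\le\exp\big(-C\sqrt{L\Lambda}\big).
\]
Then, with probability at least $1-n^{-2}$ over $T$, Algorithm~\ref{alg} recovers every rational $\bx$ supported on $T$ from $\by_0=\bPsi\bx$. Its running time is bounded by a fixed polynomial in the bit length of $(\bPsi,\by_0)$.
\end{theorem}

\begin{corollary}\label{cor}
Let $n$ and $m$ be as above. Consider a rational matrix with $n$ columns, any $m$ of which are independent. A randomized polynomial-time algorithm recovers all rational signals on a uniformly random support of size \eqref{eq:K}, with probability at least $1-2n^{-2}$. Equivalently, every linear code in $\mathbb Q^n$ of minimum distance greater than $m$ can be decoded from that many errors with random positions and arbitrary values.
\end{corollary}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:main}.
\end{IEEEproof}

For fixed $m/n$ we have $\Lambda=(1+o(1))\ln\ln n$, which gives the bound in the title. For $m=n^{1-\alpha}$ with fixed $0<\alpha\le\alpha_0$, the bound is $K\le n^{1-O(\sqrt\alpha)}$.

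\section{Discussion}\label{sec:dis}

\subsection{Is Preconditioned Basis Pursuit Enough?}

It is not. Take a block-diagonal matrix with $m=2n/3$, each diagonal block consisting of three unit vectors that sum to zero. A small rational perturbation has full spark, and its kernel contains a vector close to the indicator of each triple. Thus $\mathbf e_1+\mathbf e_2$ has the same samples as a vector close to $-\mathbf e_3$, and BP fails on it. If $K/\sqrt n\to\infty$, a random support contains two indices of some triple with probability tending to one. No preconditioner helps BP, because left multiplication cannot shrink the kernel. Theorem~\ref{thm:main} covers this matrix.

\subsection{Repeated Preconditioning and Non-negative Patterns}

A second application of PIP has no effect \cite{TWH}. The updates in Theorem~\ref{thm:pre} continue to make progress because a projector gives the small difference of two nearly parallel columns the same weight as a column.

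Non-negative patterns need no special treatment. Adding a constant to all entries may ruin the coherence, but our hypotheses concern linear independence only.

\subsection{The Noisy Case}

Since $\bPsi$ has full row rank, detection noise and model error can together be written as $\bPsi\bz$. Suppose that $T$ is good and that a bound $\bar\eta\ge\eta$ and a valid initial $E$ are known. By Theorem~\ref{thm:step}, $E$ can be halved as long as $E\ge16L^2\bar\eta$. The final estimate satisfies
\[
\|\bPhi(\bx-\hat\bx)\|\le\cE(S,\hat\bx)\le16L^2\bar\eta .
\]
This is stability in the preconditioned norm. We do not claim that $\bP$ amplifies detector noise optimally.

\section{Conclusion}\label{sec:con}

At a fixed sampling rate, every rational full-spark matrix admits polynomial-time exact recovery of all signals on most supports of size $n\exp(-O(\sqrt{\ln n\ln\ln n}))$. The preconditioner does not remove near-dependencies among the columns. It confines them to small blocks, where they can be resolved directly.

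The analysis falls short of linear sparsity. A support of density $p$ can contain blocks of size about $\ln n/\ln(1/p)$, and our bound on the number of neighbouring blocks is exponential in that size. Balancing the two produces the square root in \eqref{eq:K}. We also do not treat worst-case supports or rates below $n^{-\alpha_0}$. The algorithm is not practical as stated, and we report no experiments.

\appendices

\section{Proof of Theorem~\ref{thm:pre}}\label{app:pre}

At step $t\ge1$, let $\bM=\Ex\cP_R$ for the current $\bP$, and let $\hat\bM$ be an average of $O(n+t)$ fresh samples. By Lemma~\ref{lem:conc}, with probability at least $1-2^{-n}$ we have $\|\hat\bM-\bM\|\le1/16$ at all steps. If $\|\hat\bM\|\le7/16$, stop; then \eqref{eq:flat} holds. Otherwise choose a unit vector $\bu$ with $\bu^T\hat\bM\bu\ge3/8$, so that $\Ex\|\cP_R\bu\|^2\ge5/16$. By rounding a top eigenvector, we may take $\bu$ proportional to an integer vector with $O(\log n)$-bit entries. The bit length of $\bP$ then grows only linearly with the number of updates.

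Let $g_J=\det(\bPhi_J^T\bPhi_J)$, where $\bPhi_J$ is the column submatrix. Since $(\bI-\frac12\bu\bu^T)^2=\bI-\frac34\bu\bu^T$, an update multiplies $g_J$ by $1-\frac34\|\cP_J\bu\|^2$.

Let $J$ be a uniformly random set of $m$ linearly independent columns. Partition it at random into sets $R_1,\dots,R_8$ of size $r$ and a remainder $R'$. The law of each $R_l$ is within total variation distance $1/16$ of uniform, so $\Ex\|\cP_{R_l}\bu\|^2\ge1/4$. An update therefore lowers $\Ex\ln g_{R_l}$ by at least $3/16$. It does not raise $g_{R'}$, and it lowers $\ln g_J$ by exactly $\ln4$.

Initially $g_J\ge1$, by integrality. Fischer's inequality gives $g_J\le g_{R'}\prod_lg_{R_l}$. Bounding the initial factors by Hadamard's inequality, we get after $t$ updates
\[
-t\ln4\le\Ex\ln g_J\le m\ln\max_j\|\psi_j\|^2-\tfrac32t .
\]
Since $\frac32-\ln4>\frac19$, the claim follows. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:blocks}}\label{app:blocks}

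\subsection{A Consequence of \eqref{eq:flat}}

Let $R_q$ denote a $q$-random set. By Markov's inequality, $\Pr(|R_\theta|>r)\le1/4$. Given its size, $R_\theta$ is uniform, so \eqref{eq:flat} gives $\Ex\cP_{R_\theta}\preceq\frac34\bI$.

Suppose that $J_1,\dots,J_N$ are independent random sets, coupled so that all lie in $R_\theta$. We claim that
\begin{equation}\label{eq:four}
\Big\|\sum_l\Ex\cP_{J_l}\Big\|\le4 .
\end{equation}
Let $\lambda>0$ be this norm and let $\bu$ be a corresponding unit eigenvector. The vector $\bw=\lambda^{-1}\sum_l\cP_{J_l}\bu$ lies in $V_{R_\theta}$ and has mean $\bu$. By independence,
\[
\tfrac14\le\Ex\|\bw-\bu\|^2\le\lambda^{-2}\sum_l\Ex\|\cP_{J_l}\bu\|^2=\lambda^{-1},
\]
which proves \eqref{eq:four}.

Taking $\lfloor\theta/q\rfloor$ independent copies of $R_q$ gives
\begin{equation}\label{eq:q}
\|\Ex\cP_{R_q}\|\le8q/\theta\qquad(0<q\le\theta).
\end{equation}
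For disjoint blocks $B_l$, take $J_l=B_l$ if $B_l\subseteq R_\theta$ and $J_l=\emptyset$ otherwise. This gives
\begin{equation}\label{eq:disj}
\Big\|\sum_l\cP_{B_l}\Big\|\le4\theta^{-b}.
\end{equation}

\subsection{Counting Blocks}

If $B$ is a block and $\emptyset\ne Y\subsetneq B$, then $Y\sim B\setminus Y$. This follows by induction on $|B|$. The cut either splits one of the two blocks that formed $B$, or separates them from each other.

Let $\mathcal F$ be the family of blocks of size $s$ that contain a given index $i$. Suppose that $|\mathcal F|>\kappa^{s-1}$. Choose a maximal set $Y\ni i$ that lies in more than $\kappa^{s-|Y|}$ members of $\mathcal F$. Then $|Y|<s$. Let $J=B\setminus Y$, where $B$ is uniform among those members. By maximality, $\Pr(I\subseteq J)\le\kappa^{-|I|}$ for all $I$.

Put $q=b/\kappa$ and $X=\Ex_J[q^{-|J|}1_{\{J\subseteq R_q\}}]$. Then $\Ex X=1$. With an independent copy $J'$ of $J$,
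\[
\Ex X^2=\Ex\,q^{-|J\cap J'|}\le\Ex_J\sum_{I\subseteq J}(q\kappa)^{-|I|}\le(1+1/b)^b\le e .
\]
Hence $\Pr(X>0)\ge1/e$. When $X>0$, the set $R_q$ contains some $B\setminus Y$, so $Y\sim R_q$. Thus $\Ex\|\cP_Y\cP_{R_q}\|_F^2\ge\rho^2/e$. But \eqref{eq:q} bounds this mean by $8bq/\theta=\rho^2/3$, a contradiction.

Summing over $s$, each index lies in at most $\kappa^b$ blocks. So $|\cB|\le n\kappa^b\le n^2$. Greedy colouring partitions $\cB$ into at most $b\kappa^b$ families of disjoint blocks. By \eqref{eq:disj},
\[
\sum_B\|\cP_A\cP_B\|_F^2\le b\cdot b\kappa^b\cdot4\theta^{-b}\le\rho^2\kappa^{2b}.
\]
This is \eqref{eq:row}. Consequently $A$ is adjacent to at most $\Delta$ blocks, itself included, which gives the bound on balls. To list $\cB$, repeatedly test all pairs of the blocks found so far. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:good}}\label{app:good}

\subsection{Property (G1)}

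A linked set of size at most $c$ is the set of indices visited by a walk of $2c$ steps, each of length at most $18$. There are at most $n\Delta^{36c}$ such walks. By Lemma~\ref{lem:spread} and \eqref{eq:Delta}, (G1) fails with probability at most
\[
n\Delta^{36c}(c\Delta^{18}p)^{c+1}\le n\Delta^{-5c}\le n^{-19}.
\]

\subsection{Two Events}

Define
\begin{align*}
H_i(\nu)&=\max_{d(i,A)\le16}\Big\|\cP_A\sum_{B\not\sim A}\nu_B\Big\|,\\
h_{iB}&=\max\{\|\cP_A\cP_B\|:\ d(i,A)\le16,\ A\not\sim B\},
\end{align*}
where an empty maximum is zero. Then $h_{iB}\le\rho$ and $H_i(\nu)\le\rho|\nu|$. For a null field, $H_i(\nu)=F_i(\nu)$. Proposition~\ref{prop:blocks} gives
\begin{equation}\label{eq:sums}
\sum_{i=1}^nF_i(\nu)\le\Delta^{17}|\nu|,\qquad\sum_{i=1}^nh_{iB}^2\le\rho^2\Delta^{17}.
\end{equation}

Apply Lemma~\ref{lem:spread} with $a_i=h_{iB}^2/\rho^2$, then Markov's inequality and a union bound over $B$. With probability at least $1-en^{-3}$,
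\begin{equation}\label{eq:ev1}
\sum_{i\in T}h_{iB}^2\le5\rho^2L\quad\text{for all }B\in\cB .
\end{equation}

Fix an orthonormal basis of each $V_B$. An \emph{atom} is either the zero field or a field whose only nonzero entry is $\pm\sqrt b$ times a basis vector. There are at most $n^3$ atoms. Put $\lambda_k=1/(2kL^3)$. For an integer $k\ge L^2$ and an average $\tilde\nu$ of $N=\lfloor k/L\rfloor$ atoms, put
\[
I_k(\tilde\nu)=\{i\in[n]:H_i(\tilde\nu)\ge\lambda_k/2\}.
\]
For each $k$ there are at most $n^{3N}\le e^{3k}$ such averages. By Lemma~\ref{lem:spread}, a fixed set of size at most $k\Delta^{18}$ contains $k/2$ or more points of $T$ with probability at most $(2e\Delta^{18}p)^{k/2}\le e^{-4k}$. Hence, with probability at least $1-n^{-3}$, all such $k$ and $\tilde\nu$ satisfy
\begin{equation}\label{eq:ev2}
|I_k(\tilde\nu)|\le k\Delta^{18}\ \Longrightarrow\ |I_k(\tilde\nu)\cap T|<k/2 .
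\end{equation}

\subsection{Property (G2)}

Assume \eqref{eq:ev1} and \eqref{eq:ev2}. Suppose that a null field $\nu$ of mass one violates (G2). Since $\sum_{k\le n}\lambda_k\le L^{-2}$, there is a $k$ such that $F_i(\nu)>\lambda_k$ for at least $k$ indices $i\in T$. As $F_i(\nu)=H_i(\nu)\le\rho$, we have $k\ge L^4/2\ge L^2$.

The coordinates of $\nu_B$ in the basis of $V_B$ have $\ell_1$-norm at most $\sqrt b\|\nu_B\|$. So $\nu$ is the mean of a random atom that is nonzero at $B$ with probability at most $\|\nu_B\|$. Let $\tilde\nu$ be the average of $N$ independent copies of this atom, and put $s_i^2=\sum_B\|\nu_B\|h_{iB}^2$.

Fix $i$, a block $A$ with $d(i,A)\le16$ and a basis vector of $V_A$. Take the inner product of that vector with the sum of the entries of the random atom over $B\not\sim A$. This variable is bounded by $\sqrt b\rho$ and has second moment at most $bs_i^2$. There are at most $n^4$ such choices. By Lemma~\ref{lem:conc} with $t=5L$, some outcome $\tilde\nu$ satisfies, for all $i$,
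\begin{align*}
H_i(\tilde\nu-\nu)&\le O\big(bs_i\sqrt{L/N}+b\rho L/N\big)\\
&\le s_iL^2/\sqrt k+\rho L^3/k .
\end{align*}

Call $i$ \emph{noisy} if $s_i^2>1/(256kL^{10})$. For every other $i$, both terms above are at most $\lambda_k/8$, so
\begin{equation}\label{eq:close}
|H_i(\tilde\nu)-F_i(\nu)|\le\lambda_k/4 .
\end{equation}
By \eqref{eq:ev1}, at most $1280kL^{11}\rho^2\le k/2$ points of $T$ are noisy. Hence $|I_k(\tilde\nu)\cap T|\ge k/2$.

On the other hand, by \eqref{eq:close}, each member of $I_k(\tilde\nu)$ is noisy or has $F_i(\nu)\ge\lambda_k/4$. By \eqref{eq:sums},
\[
|I_k(\tilde\nu)|\le256kL^{10}\rho^2\Delta^{17}+8kL^3\Delta^{17}\le k\Delta^{18}.
\]
This contradicts \eqref{eq:ev2}. The three failure probabilities sum to less than $n^{-2}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}

\subsection{Main Idea}

We compare $\mu$ with a field $\mu^*$ that represents $\bx$. Near $T$, property (G2) forces the local correlations of the two fields to agree. Far from $T$, the objective of \eqref{eq:socp} does so. We then show that selection and fitting lose only a factor $O(b^2)$.

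Start from the chosen splitting of $S$ together with the singletons of $T\setminus S$. Merge adjacent parts to obtain a splitting $\mathcal C$ of $S\cup T$. For $C\in\mathcal C$, let $\mu^C$ be the part of $\hat\mu$ on blocks inside $C$, with $\bPhi(\bx-\hat\bx)_C$ added to the entry at $C$. Its entries sum to $\bPhi\bx_C$. Let $\mu^*=\sum_C\mu^C$.

Call $C\in\mathcal C$ \emph{true} if it meets $T$. Every merge involves a part that meets $T$. So any other $C$ is an unmerged part of the splitting of $S$, and $\mu^C=0$. For true $C$, put $a_C=\|\bPhi\bx_C\|$ and $e_C=\|\bPhi(\bx-\hat\bx)_C\|$. Since the parts of $\mathcal C$ are nonadjacent, and by Lemma~\ref{lem:orth},
\begin{equation}\label{eq:aC}
f_C(\mu^*)=a_C,\qquad|\mu^C|\le3b(a_C+e_C).
\end{equation}
A block $A$ is \emph{core} if $d(A,T)\le2$ and \emph{far} if $d(A,T)>6$. If $f_A(\mu^*)\ne0$, then $A$ is adjacent to a true block, so $A$ is core.

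\subsection{Accuracy of the Estimate}

Let $\mu^\sharp$ be the field with entry $z_j\phi_j$ at each singleton $\{j\}$. Then $|\mu^*+\mu^\sharp-\hat\mu|\le E$, and $\mu^*+\mu^\sharp$ is feasible for \eqref{eq:socp}. Put
\[
\nu=\mu-\mu^*,\qquad\xi_A=f_A(\nu),\qquad Z=\sum_{i\in T}F_i(\nu).
\]
Both $\nu$ and $\nu-\mu^\sharp$ have mass at most $3E$, and the latter is null. By (G1), each index is within distance $17$ of at most $c$ points of $T$, so $\sum_{i\in T}F_i(\mu^\sharp)\le c\eta$. With (G2), this gives
\begin{equation}\label{eq:Z}
Z':=Z+\eta+\rho E\le4E/L^2+(c+1)\eta .
\end{equation}

The function $\cN$ is monotone and subadditive. Choosing $t_j=|z_j|\|\phi_j\|$ shows that $\cN(f(\mu^\sharp))\le\eta$. Choosing $t_i=F_i(\nu)$ on $T$ shows that $\cN(\xi1_{\rm core})\le Z$. No index is within distance $2$ of both a core block and a far block, so $\cN(g)\ge\cN(g1_{\rm core})+\cN(g1_{\rm far})$. Also, $f_A(\mu)=\xi_A$ whenever $A$ is not core. Therefore
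\begin{align*}
\cN(f(\mu^*))+\eta+\rho E&\ge\cN(f(\mu))\\
&\ge\cN(f(\mu^*))-Z+\cN(\xi1_{\rm far}),
\end{align*}
that is, $\cN(\xi1_{\rm far})\le Z'$.

Let $\mathcal A$ be a family of blocks at pairwise distance greater than $12$. No index is within distance $2$ of two of them, so its far members have total $\xi$ at most $Z'$. Its other members lie within distance $6$ of distinct points of $T$, so they have total $\xi$ at most $Z$. Hence
\begin{equation}\label{eq:sep}
\sum_{A\in\mathcal A}\xi_A\le2Z' .
\end{equation}

\subsection{Rejected True Blocks}

A \emph{cluster} is a maximal linked subset of $T$. By (G1), a cluster has at most $c$ points. Indeed, a larger one would contain a linked set of size $c$ and a further point within distance $18$ of it.

Consider a family of core blocks that is connected by steps of length at most $14$. Assign to each member a point of $T$ within distance $2$. These points form a linked set, so they lie in one cluster. In particular, the family is coverable.

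Now let $C$ be a true block that is rejected. The region that it would have created is not coverable, so it contains a block that is not core. Follow a path in that region from $C$ to the first such block $A$. Assign to $C$ a point of $C\cap T$. By the previous paragraph, $A$ is within distance $16$ of the cluster $Q$ of that point. Since $A$ was accepted before $C$ was scanned, $f_C(\mu)\le f_A(\mu)=\xi_A$. By \eqref{eq:aC},
\[
a_C\le\xi_C+\xi_A\le2\sum_{i\in Q}F_i(\nu).
\]
Each cluster meets at most $c$ true blocks, so
\begin{equation}\label{eq:rej}
\sum_{C\text{ true, rejected}}a_C\le2cZ\le bZ' .
\end{equation}

\subsection{The Local Fits}

Two indices within distance $2$ of one block cannot belong to $U_\Omega$ and $U_{\Omega'}$ for different regions, since those regions would be within distance $6$. Each $\bx^\Omega$ is $c$-sparse, so $S^+$ is thin.

A minimal set of indices covering a region $\Omega$ is linked and has size at most $c$. All points of $U_\Omega$ lie within distance $3$ of it. By (G1), $|U_\Omega\cap T|\le c$. Let $\bar\bx^\Omega$ be the sum of $\bx_C$ over the true blocks $C\in\Omega$. This vector is thus a candidate in \eqref{eq:ls}. Put
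\[
\bw_\Omega=\sum_{B\in N_\Omega}\mu_B-\bPhi\bar\bx^\Omega .
\]

The blocks inside an accepted true block lie in $N_\Omega$ for its own region $\Omega$ and for no other. Therefore
\[
\bw_\Omega=\sum_{B\in N_\Omega}\nu_B+\sum_{C\in\mathcal R_\Omega}\ \sum_{B\in N_\Omega}\mu^C_B ,
\]
where $\mathcal R_\Omega$ is the set of rejected true blocks that contain a member of $N_\Omega$. Different regions are more than $14$ apart. So the sets $N_\Omega$ are disjoint, and so are the sets $\mathcal R_\Omega$.

Let $A_\Omega$ maximize $\|\cP_A\bw_\Omega\|$ over the blocks $A\subseteq U_\Omega$. Then $d(A_\Omega,\Omega)\le1$, so every block adjacent to $A_\Omega$ belongs to $N_\Omega$. For each $C\in\mathcal R_\Omega$, write the inner sum above as $\bPhi\bx_C-\sum_{B\notin N_\Omega}\mu^C_B$. This gives
\[
\|\cP_{A_\Omega}\bw_\Omega\|\le\xi_{A_\Omega}+\rho\!\sum_{B\in N_\Omega}\!\|\nu_B\|+\!\sum_{C\in\mathcal R_\Omega}\!\big(a_C+\rho|\mu^C|\big).
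\]
The blocks $A_\Omega$ are at pairwise distance greater than $12$. By \eqref{eq:aC}, \eqref{eq:sep} and \eqref{eq:rej},
\[
\sum_\Omega\|\cP_{A_\Omega}\bw_\Omega\|\le2Z'+3\rho E+2bZ'+3b\rho E\le10bZ' .
\]

Let $J\subseteq U_\Omega$ be the support of $\bh^\Omega=\bx^\Omega-\bar\bx^\Omega$, so that $|J|\le b$. Optimality in \eqref{eq:ls} gives $\|\bw_\Omega-\bPhi\bh^\Omega\|\le\|\bw_\Omega\|$. Expanding the square yields $\|\bPhi\bh^\Omega\|\le2\|\cP_J\bw_\Omega\|$. Applying Lemma~\ref{lem:orth} to a splitting of $J$, we obtain
\begin{equation}\label{eq:fit}
\sum_\Omega\|\bPhi\bh^\Omega\|\le20b\sqrt{2b}\,Z' .
\end{equation}

\subsection{Overall Bound}

We have
\[
\bx-\bx^+=\sum_{C\text{ true, rejected}}\bx_C-\sum_\Omega\bh^\Omega .
\]
Each term $\bh$ on the right has at most $b$ nonzero entries, all in $S^+\cup T$. For any splitting $\mathcal C'$ of $S^+\cup T$, Lemma~\ref{lem:orth} gives $\sum_{C'\in\mathcal C'}\|\bPhi\bh_{C'}\|\le\sqrt{2b}\|\bPhi\bh\|$. By \eqref{eq:rej}, \eqref{eq:fit}, \eqref{eq:Z} and $b^2\le L$,
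\begin{align*}
\cE(S^+,\bx^+)&\le41b^2Z'\le164E/L+41L(c+1)\eta\\
&\le E/4+L^2\eta
\end{align*}
for large $n$. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\subsection{Correctness}

Take $C=60\cdot128$. By \eqref{eq:Delta} and Theorem~\ref{thm:good}, $T$ is good with probability at least $1-n^{-2}$. Fix a good $T$.

The columns indexed by $T$ are independent. To see this, let $\bPhi\bh=\mathbf0$ with $\operatorname{supp}\bh\subseteq T$. Let $\nu$ have entries $\bPhi\bh_B$ on the blocks $B$ of a splitting of $T$. This field is null and $f_B(\nu)=\|\nu_B\|$ on these blocks, so (G2) gives $|\nu|\le L^{-2}|\nu|$. Hence $\nu=0$. Since the columns of each block are independent, $\bh=\mathbf0$.

Clear denominators so that $\by_0$ is integral. Let $W$ be Hadamard's upper bound on the minors of $[\bPsi\ \by_0]$. By Cramer's rule, the nonzero entries of $\bx$ have modulus in $[1/W,W]$. Choose a rational $E_0\ge nW\max_j\|\phi_j\|$, so that $E_0\ge\cE(\emptyset,\mathbf0)$.

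Suppose that $\bP$ was built from $t$ updates. By integrality, every block submatrix of $\bPhi$ has least singular value at least $\sigma=2^{-t}\|\bPsi\|_F^{-b}$. Thus $\|\bx-\hat\bx\|_\infty\le\cE(S,\hat\bx)/\sigma$. Set $E_{\min}=\sigma/(2W)$.

In each iteration, round the nonzero entries of $\bx^+$ to within $E/(8n\max_j\|\phi_j\|)$. This adds at most $E/8$ to the error. Theorem~\ref{thm:step} with $\eta=0$ then preserves the invariant $\cE(S,\hat\bx)\le E$. On exit, $\|\bx-\hat\bx\|_\infty<1/(2W)$. The threshold therefore selects exactly $\operatorname{supp}\bx$, and the final linear system returns $\bx$.

\subsection{Running Time}

The number of iterations is about $\log_2(E_0/E_{\min})$, which is polynomial, and the rounding keeps bit lengths polynomial. Program \eqref{eq:socp} has polynomial size. Its mass constraint has slack at least $E$ at $\mu^*$. After the linear equations are eliminated, the ellipsoid method solves it to accuracy $\rho E$ in polynomial time \cite{GLS}.

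Each coverability test and each fit searches the subsets of size at most $c$ among $\Delta^{O(1)}$ indices. By \eqref{eq:Delta}, there are $\Delta^{O(c)}=n^{O(1)}$ such subsets. On other inputs, the algorithm is stopped when it reaches this time bound.

\subsection{The Corollary}

Clear denominators, and multiply the matrix on the left by a random matrix with $m$ rows and independent entries uniform in $\{1,\dots,2^{3n}\}$. Each $m\times m$ minor of the product is a nonzero polynomial of degree $m$ in these entries. By the Schwartz--Zippel lemma and a union bound, the product has full spark with probability at least $1-2^{-n}$. Theorem~\ref{thm:main} now applies with $p=K/n$. For a code, apply this to a parity-check matrix and the syndrome. \hfill$\blacksquare$

\end{document}
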